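# Sharp Rolling Horizon Exponents for Risk-Averse Markov Decision Processes with Bounded Branching and Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-averse Markov Decision Process with discount factor $\alpha$, the rolling horizon policy of horizon $N$, computed from an $\varepsilon$-approximate value function, is known to lose $O(\alpha^N+\varepsilon)$. We determine how much smaller the loss is for typical costs. We assume countably many states, bounded numbers of actions and successors, convex one-step risk measures, and bounded costs carrying independent perturbations with uniformly bounded densities.

Almost surely, the loss from each initial state is then $O((\alpha^N+\varepsilon)^\kappa)$ for every $\kappa<\kappa_*$. The exponent $\kappa_*$ is given explicitly by $\alpha$ and the gradients of the risk measures. It always exceeds $2$, and it is infinite for the worst-case measure. For each risk measure, no exponent above $\kappa_*$ is valid for all such models.

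## 1 Introduction

A controller observes the state of a stochastic system at discrete times, selects an action and pays a cost. Its policy is judged by a dynamic risk measure of the discounted costs, in the sense of Ruszczyński [13]. When the infinite-horizon problem is too large to solve, a common substitute is the Rolling Horizon (RH) procedure, which solves an $N$-stage problem at each step and keeps only the first action. In the Approximate Rolling Horizon (ARH) procedure, the value of the last $N-1$ stages is known only up to an error $\varepsilon$.

Della Vecchia, Di Marco and Jean-Marie [4, Theorem 3.3] proved that, for costs bounded by $M$ and coherent risk measures, the ARH policy loses at most

$$b(N,\varepsilon):=\frac{2M\alpha^N+2\alpha\varepsilon}{1-\alpha}.\tag{1}$$

They observed much faster convergence in experiments, and asked for bounds that use the structure of the problem.

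The exponential rate in (1) cannot be improved for all costs (Remark 5.1). Our purpose is to find the rate for almost all costs. We work with countable models in which the numbers of actions and successors of a state are bounded. An arbitrary bounded cost is perturbed, at each state-action pair, by independent bounded variables with uniformly bounded densities. The perturbation may be as small as one wishes.

Let $p_*$ be the infimum of the numbers $p\in(0,1]$ for which

$$\sup_\mu\sum_z(\alpha\mu_z)^p<1,$$

where $\mu$ ranges over the gradients of the one-step risk measures, which we assume convex. We prove that, almost surely, the loss from each initial state is

$$O\big(b(N,\varepsilon)^\kappa\big)\qquad\text{for every }\kappa<\kappa_*:=1+1/p_*.$$

Since $\kappa_*>2$, the exponential rate of the RH procedure is more than twice the one in (1), with no change to the procedure. We also obtain moment bounds whose constants do not depend on the number of states, and we show that $\kappa_*$ is optimal for each risk measure separately. Unlike (1), these results do not bound the supremum of the loss over all initial states.

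Section 2 sets up the model. Section 3 proves the bounds for both procedures, and Section 4 applies them to approximating models. Section 5 computes $\kappa_*$ in standard cases and proves its optimality. Section 6 concludes. We end this introduction with the related literature.

The risk-neutral RH bound is due to Hernández-Lerma and Lasserre [7], and the approximate procedure was studied for games by Chang and Marcus [3]. Farahmand [6] and Hu, Kallus and Uehara [8] showed that greedy policies converge faster than values under a margin condition, which requires near-ties between actions to be rarely visited. A bounded density of action gaps gives the exponent $2$. Fast rates under stability or growth conditions appear in [5, 15]. These works are risk-neutral and start from such a condition. We use their idea that only near-ties cause losses.

Our perturbation model comes from smoothed analysis [14, 2]. For finite deterministic games, Loff and Skomra [9, 10] and Asadi, Chatterjee and Luo [1] use random payoffs to obtain efficient algorithms. Their arguments separate optimal from suboptimal actions, with bounds that depend on the size of the game. In an infinite model, arbitrarily close ties do occur, and the difficulty is that both the controller and the risk measure may steer the system towards them. Lemma 3.5 controls this effect by means of two classical tools, loop erasure and path counting. The equation defining $p_*$ has the form of Moran's equation for the dimension of a self-similar set [11].

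## 2 Preliminaries and Notations

### 2.1 Markov Decision Processes

Let $S$ be the state space, $A_s$ the set of actions at $s$, and $\alpha\in(0,1)$ the discount factor. We write $Z_{s,a}$ for the support of the transition law $Q^a(\cdot|s)$, and put $Z_s=\bigcup_aZ_{s,a}$. A transition from $s$ to $z$ under $a$ costs $r^a(s,z)$. Stationary policies are deterministic throughout.

An *edge* is a pair $(z,w)$ with $w\in Z_z$. Its *tail* is $z$ and its *head* is $w$. A *path* is a finite sequence of consecutive edges. It may repeat states, and it may have length zero. If $G$ is a nonnegative matrix and $\gamma$ is a path, $G(\gamma)$ is the product of the entries of $G$ along $\gamma$.

### 2.2 Markov Risk Measures

The risk of one transition is measured by a function $\sigma_{s,a}:\mathbb R^{Z_{s,a}}\to\mathbb R$. This is the mapping $\sigma(\cdot,s,Q^a(\cdot|s))$ of [4, 13].

**Assumption 1.**

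(a) $S$ is finite or countable. There are integers $A,B$ with $1\le|A_s|\le A$ and $|Z_{s,a}|\le B$ for all $s,a$.

(b) Each $\sigma_{s,a}$ is convex and nondecreasing. Moreover $\sigma_{s,a}(0)=0$, and $\sigma_{s,a}(y+c)=\sigma_{s,a}(y)+c$ for constants $c$.

(c) $|r|\le M$.

Positive homogeneity is not required. Put $D=\max\{2,AB\}$ and $R=M/(1-\alpha)$. For bounded $v$ define

$$T^av(s)=\sigma_{s,a}\big(r^a(s,\cdot)+\alpha v\big),\qquad T^fv(s)=T^{f(s)}v(s),\qquad Tv(s)=\min_{a\in A_s}T^av(s).$$

By (b), each $\sigma_{s,a}$ is 1-Lipschitz in the supremum norm, and its subgradients are probability vectors. In particular

$$|T^av(s)-T^av'(s)|\le\alpha\max_{Z_{s,a}}|v-v'|.\tag{2}$$

Thus $T^f$ and $T$ are monotone $\alpha$-contractions. Their fixed points $J^f$ and $J^*$ are the cost of $f$ and the optimal cost. They satisfy $-R\le J^*\le J^f\le R$. The $n$-stage value is $J_n^*=T^n0$.

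A stationary policy is *$b$-optimal* if $\|J^f-J^*\|_\infty\le b$. We write

$$X(s,a)=T^aJ^*(s)\in[-R,R],$$

so that $J^*(s)=\min_aX(s,a)$. A state $s$ is *$b$-tied* if two distinct actions satisfy $X(s,a)\le J^*(s)+b$. By monotonicity, every $b$-optimal policy satisfies

$$X(s,f(s))\le J^f(s)\le J^*(s)+b.\tag{3}$$

### 2.3 Random Costs and the Critical Exponent

**Assumption 2.** The cost is $r^a(s,z)=\bar r^a(s,z)+\xi(s,a)$, where $\bar r$ is deterministic, $|\bar r|\le M_0$, $|\xi|\le M_1$ and $M_0+M_1=M$. The variables $\xi(s,a)$ are independent, with densities bounded by $\phi$.

The perturbation is drawn once, before the system is operated. The symbols $\mathbb P$ and $\mathbb E$ refer to this draw.

For $p\in(0,1]$ let

$$\Theta(p)=\sup\Big\{\sum_z\big(\partial_z\sigma_{s,a}(y)\big)^p:\ s\in S,\ a\in A_s,\ \sigma_{s,a}\text{ differentiable at }y\Big\}.$$

The function $p\mapsto\alpha^p\Theta(p)$ is strictly decreasing. Define

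$$p_*=\inf\{p\in(0,1]:\alpha^p\Theta(p)<1\},\qquad\kappa_*=1+\frac1{p_*},$$

with $1/0=\infty$. Since $1\le\Theta(p)\le B^{1-p}$,

$$\kappa_*\ge2+\frac{\log(1/\alpha)}{\log B}>2.\tag{4}$$

A finite convex function is differentiable on a dense set [12, Theorem 25.5], and limits of its gradients are subgradients. Consequently $\sigma_{s,a}$ has, at *every* point, a subgradient $\mu$ with

$$\sum_z\mu_z^p\le\Theta(p).\tag{5}$$

## 3 Rolling Horizon Approximation Procedures

### 3.1 The Rolling Horizon Procedure

At the current state $s$, the RH procedure with horizon $N\ge1$ applies an action minimizing $T^aJ^*_{N-1}(s)$. Fixing a rule for ties makes this a stationary policy. Let $U_N$ be its cost.

**Theorem 3.1.** *Under Assumptions 1 and 2, almost surely,*

$$0\le U_N(s)-J^*(s)=O(\alpha^{\kappa N})\qquad\text{for all }s\in S\text{ and }\kappa<\kappa_*.$$

*Moreover, for each $p\in(p_*,1]$ there is a constant $C$, independent of $s$ and $N$, such that*

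$$\mathbb E\big[(U_N(s)-J^*(s))^p\big]\le C\alpha^{(1+p)N}.$$

*Proof.* This is the case $\varepsilon=0$ of Theorem 3.2 below. ∎

### 3.2 An Approximate Rolling Horizon Procedure

Now the controller has a function $J$ with $\|J-J^*_{N-1}\|_\infty\le\varepsilon$, and uses a stationary policy $f$ with $T^fJ=TJ$. Its cost is denoted by $\tilde U_N$. The function $J$ may depend on $\xi$ in any way.

We start with five lemmas. The first is [4, Theorem 3.3]. We include a proof because our risk measures need not be coherent.

**Lemma 3.1.** *Under Assumption 1, the ARH policy is $b(N,\varepsilon)$-optimal.*

*Proof.* Contraction gives $\|J_n^*-J_{n-1}^*\|_\infty\le M\alpha^{n-1}$, hence $\|J^*-J_N^*\|_\infty\le R\alpha^N$. Also

$$T^fJ_N^*\le T^fJ+\alpha\varepsilon+M\alpha^N\le J_N^*+2\alpha\varepsilon+M\alpha^N.$$

Iterating $T^f$ yields $J^f\le J_N^*+(2\alpha\varepsilon+M\alpha^N)/(1-\alpha)$, and the claim follows. ∎

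It therefore suffices to study

$$L_b(s)=\sup\{J^f(s)-J^*(s):f\text{ is }b\text{-optimal}\}\le b.$$

This is a random variable. Indeed, $J^f(s)$ and $J^*(s)$ are uniform limits of finite-horizon values, so they are continuous in $(\xi,f)$ for the product topology. The set of stationary policies is compact, so $L_b(s)$ is upper semicontinuous in $\xi$.

For the remaining lemmas, Assumptions 1 and 2 are in force and $p\in(p_*,1]$ is fixed. Put $\beta=\alpha^p\Theta(p)<1$. By *the parameters* we mean $p,\beta,\alpha,A,B,M,\phi$.

Given a stationary policy $f$, choose for each $z$ a subgradient $\mu^z$ of $\sigma_{z,f(z)}$ at $\bar r^{f(z)}(z,\cdot)+\alpha J^f$ that satisfies (5). Extend it by zero to $S$, and set

$$G_f(z,w)=(\alpha\mu^z_w)^p,\qquad g_f=\sum_{t\ge0}G_f^t.$$

The row sums of $G_f$ are at most $\beta$, and those of $g_f$ are at most $1/(1-\beta)$. What follows holds for every choice of these subgradients.

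**Lemma 3.2.** *If $f$ is $b$-optimal, then for every $s_0$,*

$$\big(J^f(s_0)-J^*(s_0)\big)^p\le b^p\sum_sg_f(s_0,s)\,\mathbf 1\{s\text{ is }b\text{-tied}\}.$$

*Proof.* Let $u=J^f-J^*$. If $z$ is not $b$-tied, (3) shows that $f(z)$ minimizes $X(z,\cdot)$. The subgradient inequality then gives

$$u(z)=T^fJ^f(z)-T^fJ^*(z)\le\alpha\sum_w\mu^z_wu(w).$$

Since $x\mapsto x^p$ is subadditive, $u(z)^p\le(G_fu^p)(z)$. At tied states we use $u\le b$. Hence $u^p\le b^p\mathbf 1\{b\text{-tied}\}+G_fu^p$ on $S$, and iteration proves the lemma. ∎

The action values at different states are dependent. The next lemma compares them with independent uniform variables. Put $\Gamma=(4\phi R)^A$, and note that $4\phi R\ge1$ because $2M_1\phi\ge1$.

**Lemma 3.3.** *Let $F\subset S$ be finite, $d=\sum_{s\in F}|A_s|$ and $X_F=(X(s,a))_{s\in F,a\in A_s}$. Let $\lambda$ be the uniform probability on $[-R,R]^d$. For every Borel subset $E$ of this cube,*

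$$\mathbb P(X_F\in E\mid\xi_{S\setminus F})\le\Gamma^{|F|}\lambda(E).$$

*In particular,*

$$\mathbb P(s\text{ is }b\text{-tied}\mid\xi_{S\setminus\{s\}})\le\Gamma A^2b/R.\tag{6}$$

*Proof.* Fix $\xi_{S\setminus F}$. For $x\in\mathbb R^d$, let $v_x$ be the unique bounded function with $v_x(s)=\min_ax(s,a)$ on $F$ and $v_x=Tv_x$ outside $F$. It exists by contraction and does not depend on $\xi_F$. By (2), $\|v_x-v_{x'}\|_\infty\le\|x-x'\|_\infty$. Therefore the map

$$\Psi(x)(s,a)=x(s,a)-\sigma_{s,a}\big(\bar r^a(s,\cdot)+\alpha v_x\big)$$

is 2-Lipschitz in the supremum norm. Covering by cubes shows that it multiplies outer Lebesgue measure by at most $2^d$.

Since $J^*=v_{X_F}$, we have $\xi_F=\Psi(X_F)$. The event $X_F\in E$ thus implies $\xi_F\in\Psi(E)$. Its conditional probability is at most $\phi^d2^d(2R)^d\lambda(E)\le\Gamma^{|F|}\lambda(E)$.

For (6), observe that under $\lambda$ two given coordinates are within $b$ of each other with probability at most $b/R$. ∎

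We next mark the edges whose weight may change abruptly under a small change of the values. Let $\theta\in(0,1)$, $\rho>0$ and $\tau=2\rho/\theta$. Write $y_{z,a}=\bar r^a(z,\cdot)+\alpha J^*$, and let $e_w$ be the unit vector at $w$. An edge $(z,w)$ is *kinked* if, for some $a$ with $w\in Z_{z,a}$,

$$\sigma_{z,a}(y_{z,a}+\tau e_w)+\sigma_{z,a}(y_{z,a}-\tau e_w)-2\sigma_{z,a}(y_{z,a})>2\rho.\tag{7}$$

It is *unstable* if it is kinked or if $z$ is $2\rho$-tied. Otherwise it is *stable*.

**Lemma 3.4.** *For all $\theta\in(0,1)$ and $\delta>0$ there is $\rho>0$, depending only on $\theta,\delta$ and the parameters, with the following property. For every $n$, any $n$ given edges with distinct heads are all unstable with probability at most $\delta^n$.*

*Proof.* We give each tie event and each kink event a *scope* and a *pivot*. The event that $z$ is $2\rho$-tied has scope $\{z\}$ and pivot $z$. The event that $(z,w)$ is kinked has scope $Z_z$ and pivot $w$. Each event is determined by the vectors $X(s,\cdot)$ with $s$ in its scope.

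Suppose that the vector at the pivot is uniform on its cube and the other vectors are fixed. We claim that the event then has probability at most

$$\eta=\frac{A^2\rho}{\alpha\theta^2R}.$$

For a tie, the probability is at most $\binom A2\,2\rho/R\le\eta$. For a kink, note that a convex function $\psi$ on $\mathbb R$ with slopes in $[0,1]$ satisfies

$$\int_{\mathbb R}\big[\psi(t+\tau)+\psi(t-\tau)-2\psi(t)\big]\,dt\le\tau^2.$$

So, for each $a$, the values of $y_{z,a}(w)$ satisfying (7) have Lebesgue measure at most $\tau^2/(2\rho)=2\rho/\theta^2$. Under the uniform law, $y_{z,a}(w)=\bar r^a(z,w)+\alpha\min X(w,\cdot)$ has density at most $A/(2\alpha R)$. Summing over $a$ proves the claim.

If the $n$ edges are all unstable, then all the events in one of $2^n$ lists occur, each list containing one event per edge. Fix a list. Because the heads are distinct, a state is the pivot of at most $D+1$ entries. Select an entry, delete all entries whose pivot is in its scope, and repeat. Each round deletes at most $D(D+1)\le2D^2$ entries. We obtain $m\ge n/(2D^2)$ events, none of which has its pivot in the scope of an earlier one.

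The union $F$ of their scopes has at most $mD$ states. Integrating over the pivots in reverse order shows that the intersection of these events has $\lambda$-probability at most $\eta^m$. By Lemma 3.3, its probability is at most $(\Gamma^D\eta)^m$. When $\Gamma^D\eta\le1$, the total over the lists is at most

$$\big[2(\Gamma^D\eta)^{1/(2D^2)}\big]^n.$$

This is at most $\delta^n$ for small $\rho$. ∎

In Lemma 3.2, the weight of a state is correlated with the event that it is tied. The following lemma removes this correlation by bounding the weight for all values of the perturbation at that state.

**Lemma 3.5.** *There are $\rho>0$ and $C_0<\infty$, depending only on the parameters, such that for each $s_0$ there exist nonnegative Borel functions $(W_s)_{s\in S}$ of the perturbation with the following properties.*

*(a) $\sum_s\mathbb E\,W_s(\xi)\le C_0$.*

*(b) Let $\xi,\xi'$ be perturbations bounded by $M_1$ that agree outside the state $s$. Let $f$ be $(\rho/2)$-optimal for $\xi'$, and let $g'_f$ be its matrix $g_f$ computed with $\xi'$. Then $g'_f(s_0,s)\le W_s(\xi)$.*

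*Proof.* Choose the constants in the following order.

- Take $\theta\in(0,1)$ so small that $h=(2\theta)^p$ satisfies $\beta_1:=\beta+Dh<1$. Put $\Lambda=1/(h(1-\beta))$.
- Take an integer $\ell\ge1$ with $\beta_2:=\beta_1(2D)^{1/\ell}<1$.
- Take $\rho$ from Lemma 3.4, with $\delta=\Lambda^{-\ell}$.
- Take an integer $k\ge1$ with $2R\alpha^k\le\rho/2$.

Let $\mathcal N(z)$ be the set of states reachable from $z$ by a path of length at most $k$. Then $z\in\mathcal N(z)$ and $|\mathcal N(z)|\le D^{k+1}$.

Stability of edges refers to $\xi$ throughout, and primes mark quantities computed with $\xi'$. Let $a(z)$ be the first minimizer of $X(z,\cdot)$ in a fixed order. Abbreviate $\sigma=\sigma_{z,a(z)}$ and $y=y_{z,a(z)}$. Put

$$\underline\mu(z,w)=\frac{\sigma(y)-\sigma(y-\tau e_w)}{\tau}\quad\text{for }w\in Z_{z,a(z)},$$

and $\underline\mu(z,w)=0$ otherwise. Define

$$H(z,w)=\big(\alpha\underline\mu(z,w)\big)^p+h$$

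on edges, and $H=0$ elsewhere. Every subgradient $\mu$ of $\sigma$ at $y$ satisfies $0\le\underline\mu(z,w)\le\mu_w$. By (5), the row sums of $H$ are at most $\beta_1$.

For a path $\gamma$, let $n(\gamma)$ be the number of distinct heads of its unstable edges, and let $\gamma_{\rm end}$ be its last state. Summing over all paths from $s_0$, define

$$W_s(\xi)=\frac1{1-\beta}\sum_\gamma\Lambda^{n(\gamma)}H(\gamma)\,\mathbf 1\{s\in\mathcal N(\gamma_{\rm end})\}.$$

*Proof of (a).* The bounds on $|\mathcal N(z)|$ and on the row sums of $H$ give

$$\sum_sW_s\le\frac{D^{k+1}}{1-\beta}\sum_{t\ge0}\beta_1^t\max_{|\gamma|=t}\Lambda^{n(\gamma)}.$$

Fix a path $\gamma$ of length $t$, and let $I$ range over the sets of its edges that have distinct heads, including the empty set. Then

$$\Lambda^{\ell n(\gamma)}\le\sum_I\Lambda^{\ell|I|}\,\mathbf 1\{\text{all edges of }I\text{ are unstable}\}.$$

By Lemma 3.4, each term has expectation at most $1$. Hence $\mathbb E\Lambda^{\ell n(\gamma)}\le2^t$. There are at most $D^t$ paths of length $t$ from $s_0$, so Jensen's inequality gives

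$$\mathbb E\max_{|\gamma|=t}\Lambda^{n(\gamma)}\le(2D)^{t/\ell}.$$

Thus (a) holds with $C_0=D^{k+1}/((1-\beta)(1-\beta_2))$.

*Proof of (b).* Let $V=\{z:s\in\mathcal N(z)\}$. We first show that

$$G'_f(z,w)\le H(z,w)\qquad\text{if }z\notin V\text{ and }(z,w)\text{ is stable}.\tag{8}$$

The two optimal costs differ by at most $2R$, and their optimality equations coincide outside $s$. By (2) and induction, they differ by at most $2R\alpha^j$ at every state from which $s$ cannot be reached in fewer than $j$ steps. For $z\notin V$, they therefore differ by at most $\rho/2$ on $\{z\}\cup Z_z$. It follows that $|X'(z,a)-X(z,a)|\le\rho/2$ for all $a$. By (3), applied with $\xi'$,

$$X(z,f(z))\le J^*(z)+3\rho/2.$$

Since $z$ is not $2\rho$-tied, $f(z)=a(z)$.

If $w\notin Z_{z,a(z)}$, then $G'_f(z,w)=0$. Otherwise, let $\mu'$ be the subgradient defining row $z$ of $G'_f$. It is taken at a point $y'$ with $\|y'-y\|_\infty\le\rho$. Since the edge is not kinked,

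$$\tau\mu'_w\le\sigma(y'+\tau e_w)-\sigma(y')\le\sigma(y+\tau e_w)-\sigma(y)+2\rho\le\tau\underline\mu(z,w)+4\rho.$$

So $\mu'_w\le\underline\mu(z,w)+2\theta$, and (8) follows by subadditivity.

Let $\mathcal P$ be the set of paths from $s_0$ that end at their first visit to $V$. Since $s\in V$, cutting paths at this visit gives

$$g'_f(s_0,s)\le\frac1{1-\beta}\sum_{\gamma\in\mathcal P}G'_f(\gamma).\tag{9}$$

Shorten each $\gamma\in\mathcal P$ as follows. Follow it until it has crossed an unstable edge $(z,w)$. Erase the loop between this arrival at $w$ and the last visit to $w$. Continue in the same way along the rest of the path. The result $\gamma^\circ$ lies in $\mathcal P$, and its unstable edges have distinct heads. There are therefore exactly $n(\gamma^\circ)$ of them.

Every path that shortens to $\gamma^\circ$ is obtained by inserting a loop, possibly empty, after each of these edges. The loops at $w$ have total weight $g'_f(w,w)\le1/(1-\beta)$. On unstable edges, $G'_f\le1\le H/h$. On the other edges of $\gamma^\circ$, (8) applies, because their tails lie outside $V$. Hence the paths that shorten to $\gamma^\circ$ have total weight at most $\Lambda^{n(\gamma^\circ)}H(\gamma^\circ)$. Substituting in (9) proves (b). ∎

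We can now prove the main result.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For each $p\in(p_*,1]$ there is a constant $C$, depending only on $p,\Theta(p),\alpha,A,B,M,\phi$, such that*

$$\mathbb E\big[L_b(s)^p\big]\le Cb^{1+p}\qquad\text{for all }s\in S,\ b>0.$$

*(b) Almost surely, for every $s\in S$ and $1\le\kappa<\kappa_*$ there is a finite $C'=C'(\xi,s,\kappa)$ such that $L_b(s)\le C'b^\kappa$ for all $b>0$.*

*Both bounds apply to the ARH loss with $b=b(N,\varepsilon)$. In particular, almost surely and simultaneously for all $N\ge1$, $\varepsilon\ge0$ and $J$ with $\|J-J^*_{N-1}\|_\infty\le\varepsilon$,*

$$0\le\tilde U_N(s)-J^*(s)\le C'\left(\frac{2M\alpha^N+2\alpha\varepsilon}{1-\alpha}\right)^{\kappa}.$$

*Proof.* Fix an initial state $s_0$ and take $\rho$ from Lemma 3.5. If $b>\rho/2$, then $L_b(s_0)^p\le b^p\le(2/\rho)b^{1+p}$.

Let $b\le\rho/2$. For each $s$, let $\xi^{(s)}$ be obtained from $\xi$ by replacing $\xi(s,\cdot)$ with an independent copy. Apply Lemma 3.5(b) to the pair $(\xi^{(s)},\xi)$. Every policy that is $b$-optimal for $\xi$ satisfies $g_f(s_0,s)\le W_s(\xi^{(s)})$. By Lemma 3.2,

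$$L_b(s_0)^p\le b^p\sum_sW_s(\xi^{(s)})\,\mathbf 1\{s\text{ is }b\text{-tied for }\xi\}.$$

In the term indexed by $s$, condition on $\xi^{(s)}$ and use (6). Since $\xi^{(s)}$ has the same law as $\xi$, Lemma 3.5(a) gives

$$\mathbb E\big[L_b(s_0)^p\big]\le\frac{\Gamma A^2C_0}{R}\,b^{1+p}.$$

This proves (a).

Given $1\le\kappa<\kappa_*$, choose $p\in(p_*,1]$ with $\kappa p<1+p$. Markov's inequality gives

$$\mathbb P\big(L_{2^{-j}}(s)>2^{-j\kappa}\big)\le C\,2^{-j(1+p-\kappa p)}.$$

By the Borel–Cantelli lemma, only finitely many of these events occur. Since $L_b(s)$ is nondecreasing in $b$ and at most $b$, the ratio $L_b(s)/b^\kappa$ is almost surely bounded on $(0,\infty)$. Intersecting over all states and a sequence of exponents increasing to $\kappa_*$ proves (b). The last assertions follow from Lemma 3.1. ∎

**Remark 3.1.** Parts (a) and (b) concern all $b$-optimal policies. Under Assumptions 1 and 2, they therefore sharpen in the same way the a posteriori bounds of [4, Theorems 3.2 and 3.4].

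**Remark 3.2.** If $S$ is finite, then $L_b=0$ for small $b$, and (b) is immediate. The content of the theorem for finite models is that the constant in (a) does not depend on $|S|$. The constant given by the proof is very large, and we have not tried to optimize it.

## 4 Structural Approximations

Consider models $\mathcal M_n$ with the same states and actions as the original one, but with other kernels, costs or discount factors. They may depend on $\xi$. Let $J^f_n$ be the cost of $f$ in $\mathcal M_n$, and put

$$\varepsilon_n=\sup_f\|J^f-J_n^f\|_\infty,$$

the supremum being over stationary policies. For coherent risk measures, [4, Theorem 4.2] bounds $\varepsilon_n$ in terms of the errors in these data. The resulting loss of performance is of higher order.

**Theorem 4.1.** *Suppose that the original model satisfies Assumptions 1 and 2, and that $\varepsilon_n\to0$. Let $f_n$ be an optimal stationary policy of $\mathcal M_n$. Then, almost surely,*

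$$J^{f_n}(s)-J^*(s)=O(\varepsilon_n^\kappa)\qquad\text{for all }s\in S\text{ and }1\le\kappa<\kappa_*.$$

*Proof.* If $f^*$ is an optimal stationary policy of the original model, then

$$J^{f_n}\le J_n^{f_n}+\varepsilon_n\le J_n^{f^*}+\varepsilon_n\le J^*+2\varepsilon_n.$$

So $f_n$ is $2\varepsilon_n$-optimal, and Theorem 3.2(b) applies. ∎

## 5 Examples

Suppose that each transition has $B\ge2$ equally likely outcomes. Three standard risk measures give the following exponents.

| Risk measure | Gradients | $\kappa_*$ |
|---|---|---|
| Expectation | uniform on $B$ points | $2+\log(1/\alpha)/\log B$ |
| Average Value at Risk (mean of the $k\ge2$ worst outcomes) | uniform on $k$ points | $2+\log(1/\alpha)/\log k$ |
| Worst case | unit vectors | $\infty$ |

For $\alpha=1/2$, $B=4$ and $k=2$, these exponents are $2.5$, $3$ and $\infty$. Within this family, greater risk aversion gives a faster guaranteed rate. Deterministic models also have $\kappa_*=\infty$, so their RH loss almost surely decreases faster than every exponential. Unequal probabilities raise the exponent too: the expectation over two outcomes of probabilities $0.99$ and $0.01$ gives $\kappa_*\approx2.72$ when $\alpha=0.9$.

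We now show that the exponent is optimal for every risk measure.

**Theorem 5.1.** *Let $\sigma:\mathbb R^B\to\mathbb R$ satisfy Assumption 1(b), and compute $\kappa_*$ from $\alpha$ and $\sigma$ alone. For every finite $\kappa>\kappa_*$ there is a model satisfying Assumptions 1 and 2, in which each transition is deterministic or is evaluated by $\sigma$, and a state $s_0$ such that*

$$\liminf_{N\to\infty}\alpha^{-\kappa N}\big(U_N(s_0)-J^*(s_0)\big)>0\qquad\text{almost surely}.$$

*Proof.* Put $p=1/(\kappa-1)<p_*$. Then $\alpha^p\Theta(p)>1$, so some gradient $\mu=\nabla\sigma(y)$ satisfies $\sum_i(\alpha\mu_i)^p>1$. Subtracting a constant from $y$, we may assume $\sigma(y)=0$. Choose $\zeta\in(0,1)$ such that the numbers $\nu_i=\zeta\alpha\mu_i$ satisfy $\sum_i\nu_i^p>1$.

Subgradients at points tending to $y$ converge to $\mu$ [12, Corollary 24.5.1]. Choose $\delta>0$ so that every subgradient at a point within $\delta/(1-\alpha)$ of $y$ is at least $\zeta\mu$ in each coordinate. All perturbations will be uniform on $[-\delta,\delta]$. The model is built from two components.

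*Switches.* A switch is a state with two actions, leading deterministically to two absorbing states of its own. Each absorbing state has one action, and all unperturbed costs are zero. Let $x_i$ be the cost of action $i$, and let $c_i$ be the cost per step in its absorbing state. The variables $x=(x_1-x_2)/\delta$ and $c=(c_1-c_2)/\delta$ are independent, with densities at least $1/4$ on $[-1,1]$.

The infinite-horizon cost of action 1 exceeds that of action 2 by $\delta\Delta$, where $\Delta=x+\alpha c/(1-\alpha)$. Over $N$ stages the difference is $\delta(\Delta-\alpha^Nc/(1-\alpha))$. Consider the event

$$\frac{1-\alpha}2\le c\le1-\alpha,\qquad\frac{\alpha^N}4\le\Delta<\frac{\alpha^N}2.\tag{10}$$

It forces $|x|\le1$, so its probability is at least $(1-\alpha)\alpha^N/128$. On this event, the RH policy selects action 1 and loses at least $\delta\alpha^N/4$. For fixed $N$, these events are independent across switches.

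*Branching states.* A branching state $z$ has one action, successors $z_1,\dots,z_B$, unperturbed cost vector $y$ and risk measure $\sigma$. Any model made of these two components has $|T0|\le\delta$, and hence $|J^*|\le\delta/(1-\alpha)$. The subgradient inequality at $y+\alpha J^*$ shows that $u=U_N-J^*\ge0$ satisfies

$$u(z)\ge\sum_i\nu_iu(z_i).\tag{11}$$

*The model.* A *block* is a complete $B$-ary tree of depth $m$ whose internal nodes are branching states. The weight of a leaf is the product of the $\nu_i$ along the path to it. The weights take at most $(m+1)^B$ values, and their $p$-th powers sum to $(\sum_i\nu_i^p)^m$. For large $m$, some weight $\omega\in(0,1)$ is therefore shared by $n+1$ leaves with $(n+1)\omega^p\ge3$. In particular, $n\omega^p\ge2$.

Start with a block rooted at $s_0$. Make $n$ of these leaves the roots of new blocks, make every other leaf a switch, and repeat indefinitely. Generation $j\ge0$ contains $n^j$ blocks. Each of them has a switch whose weight, measured from $s_0$, is $\omega^{j+1}$.

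Given $N$, let $j$ be the largest integer with $\omega^{jp}\ge\alpha^N$. Then $n^j\alpha^N\ge2^j\omega^p$. The probability that (10) fails at all these $n^j$ switches is at most

$$\exp\big(-(1-\alpha)\omega^p2^j/128\big).$$

Since $j$ grows linearly with $N$, this is summable in $N$. Almost surely, for all large $N$, one of these switches satisfies (10). Then (11) gives

$$u(s_0)\ge\omega^{j+1}\frac{\delta\alpha^N}4\ge\frac{\omega\delta}4\,\alpha^{(1+1/p)N}=\frac{\omega\delta}4\,\alpha^{\kappa N}.\qquad∎$$

**Remark 5.1.** The construction marks three further limits of Theorem 3.2.

- A single switch has $\mathbb E[(U_N-J^*)^p]\ge c_0\alpha^{(1+p)N}$ for some $c_0>0$. So the moment exponent $1+p$ is optimal.
- The tree has infinitely many switches, so for each $N$ one of them almost surely satisfies (10). Thus $\|U_N-J^*\|_\infty$ remains of order $\alpha^N$.
- "Almost surely" cannot be replaced by "for every perturbation". Assign to each $N$ its own switch of weight $\omega^{j+1}$ in generation $j=\lfloor\log_2N\rfloor$, and choose its costs to satisfy (10). Then $U_N(s_0)-J^*(s_0)\ge\frac{\omega\delta}4N^{\log_2\omega}\alpha^N$ for all $N$.

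## 6 Concluding Remarks

For countable models with bounded branching and randomly perturbed costs, the RH and ARH losses from a given state are almost surely bounded by a multiple of any power $1\le\kappa<\kappa_*$ of the bound in [4]. The same improvement holds for optimal policies of approximating models. The exponent $\kappa_*$ is the best that can be guaranteed from the discount factor and the risk measure alone, although a particular model may converge faster.

The results do not cover infinite action sets or transition laws with infinite support, both of which are allowed in [4]. We also leave open the behavior at $\kappa=\kappa_*$, and whether the constant in Theorem 3.2(a) for $p=1$ can be made polynomial in $1/(1-\alpha)$.
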